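# Exact separation of a point process from superposed Poisson noise

Claude

*Autonomous unpublished manuscript*

**Abstract.** A stationary point process on $\mathbb R^d$ is observed together with independent Poisson noise, and the points carry no labels. We ask when every point can be allocated to its source without error. This is possible below a critical noise intensity $\lambda_c$, which vanishes for the usual Cox, Gibbs and determinantal models. We find two thresholds in terms of the structure factor $s$ of the signal. First, if $\log s$ is not locally integrable, then $\lambda_c=\infty$, and a contrast estimator that uses only the first two moments of the signal is consistent for the labels. Second, if the signal has bounded local counts and sub-Gaussian fluctuations with spectral order $|u|^\beta$, where $\beta>d+4$, then $\lambda_c>0$. A single family of perturbed lattices shows that both thresholds are sharp in every dimension, and exhibits a phase transition $0<\lambda_c<\infty$ between them.

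## 1. Introduction

Observed point patterns often contain spurious points. Examples include false detections in images of minefields (Byers and Raftery, 1998; Walsh and Raftery, 2005) and noise points mixed with a regular pattern (Redenbach et al., 2015). The standard model is the superposition of a signal process and an independent Poisson process. Beraha et al. (2026) show that the Palm distributions of a superposition are mixtures, indexed by latent variables that allocate each conditioning point to its source. They use this to estimate the parameters of a corrupted process by minimum contrast.

In this work we ask whether the allocation variables need be latent at all. Can the whole unlabelled pattern determine every one of them, and can second-order summaries tell us when it does? Existing methods approximate the posterior allocation probabilities in a bounded window (Redenbach et al., 2015; Rajala et al., 2016). We are not aware of earlier results on error-free allocation.

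Two related questions have been studied. For sums of stationary sequences, exact recovery is the perfect filtering problem of Furstenberg (1967) and Furstenberg et al. (1995), which is treated through disjointness of dynamical systems. For point processes, the theory of rigidity asks what the uncorrupted pattern outside a region determines inside it (Ghosh and Peres, 2017). Its spectral criteria are the closest precedent for ours. Polynomial zeros of the structure factor make moments rigid (Lachièze-Rey, 2024), while a spectral gap or a zero of infinite order determines the whole pattern in a bounded region (Ghosh and Lebowitz, 2018; Lachièze-Rey, 2025). In our problem no region is known to be clean, and we shall see that even this maximal rigidity does not suffice.

We establish two criteria. First, Szegő's condition $\int\log s=-\infty$ gives exact recovery at every noise intensity, with no assumption beyond stationarity and second moments. Second, sub-Gaussian hyperuniformity of order larger than $d+4$ gives exact recovery at small noise intensity. We then construct processes for which the first condition is also necessary and the exponent $d+4$ cannot be lowered.

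## 2. Allocation of points in a corrupted process

### 2.1 Background and notation

Throughout, $\Phi$ is a stationary simple point process on $\mathbb R^d$ with intensity $\rho>0$ and locally finite second moments. The noise $\Pi$ is an independent Poisson process with intensity $\lambda$, and we observe $\Xi=\Phi+\Pi$. We identify simple counting measures with their supports and write $\Phi(f)=\sum_{x\in\Phi}f(x)$. The Palm version of $\Phi$ at the origin is $\Phi_o$. See Baccelli et al. (2020) for Palm calculus and the Mecke formula.

Let $\hat f(u)=\int e^{-iu\cdot x}f(x)\,dx$. The Bartlett spectrum of $\Phi$ is the translation-bounded measure $S$ such that
$$
\operatorname{var}\Phi(f)=(2\pi)^{-d}\int|\hat f|^2\,dS
$$
for Schwartz functions $f$ (Daley and Vere-Jones, 2003, Section 8.2). The *structure factor* $s$ is the density of the absolutely continuous part of $S$. For an isotropic process it is determined by $\rho$ and Ripley's $K$-function.

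The *cells* are the cubes $Q_z=z+[-1/2,1/2)^d$, $z\in\mathbb Z^d$. For an integer $L\ge1$, put $\Lambda=\{1,\dots,L\}^d$, $N=L^d$ and $W=\bigcup_{z\in\Lambda}Q_z$. We write $\log^-=\max(-\log,0)$. The positive constants $c$ and $C$ may change from line to line and never depend on $L$.

### 2.2 The critical noise intensity

By Theorem 1 of Beraha et al. (2026), the Palm distribution of $\Xi$ is $(\rho P_1+\lambda P_2)/(\rho+\lambda)$, where $P_1$ is the law of $\Phi_o+\Pi$ and $P_2$ is the law of $\Phi+\Pi+\delta_o$. Define
$$
\mathcal R(\lambda)=\inf_\phi\Big\{\rho\int(1-\phi)\,dP_1+\lambda\int\phi\,dP_2\Big\},\tag{1}
$$
where $\phi$ ranges over measurable functions from configurations to $[0,1]$. A *classifier* is a measurable, possibly randomized, rule that observes $\Xi$ and labels each of its points as signal or noise.

**Proposition 1.** *The smallest expected number of points misclassified in a bounded Borel set $B$ is $|B|\,\mathcal R(\lambda)$. The function $\mathcal R$ is nondecreasing, and $\mathcal R(\lambda)=0$ if and only if $\Phi$ is almost surely a measurable function of $\Xi$.*

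Thus exact recovery means that the two components of the Palm mixture are mutually singular. We define the *critical noise intensity*
$$
\lambda_c=\sup\{\lambda\ge0:\mathcal R(\lambda)=0\}\in[0,\infty].
$$
For the models commonly fitted to data it is zero.

**Proposition 2.** *Suppose that, for some bounded Borel set $B$ of positive volume, the conditional law of $\Phi\cap B$ given $\Phi\setminus B$ almost surely admits Janossy densities. Then $\lambda_c=0$.*

The hypothesis holds for Gibbs processes by definition, and for shot noise Cox processes by conditioning on the directing measure. It also holds for determinantal processes with Hermitian kernel, because their conditional laws are again determinantal with respect to Lebesgue measure (Bufetov et al., 2021). In particular, both corrupted models fitted by Beraha et al. (2026) have $\lambda_c=0$. The two propositions are proved in Section S1.

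## 3. Exact recovery from spectral information

### 3.1 Recovery at every noise intensity

Suppose that
$$
\int_K\log^- s(u)\,du=\infty\quad\text{for some bounded set }K.\tag{2}
$$
After covering $K$ by finitely many half-open cubes of side $2\pi$, we may assume that $K$ is such a cube.

Our estimator is the largest sub-pattern whose tapered Fourier transform is compatible with $S$. Fix a smooth function $\chi$, equal to one on $[0,2]^d$ and supported in $[-1,3]^d$, and let $W'=[-L,3L]^d$. For $u\in K$ with first coordinate $u_1\ne0$, put
$$
f_u(x)=\frac{\chi(x/L)\,e^{iu\cdot x}}{u_1\sqrt N},\qquad \sigma_L(u)^2=\operatorname{var}\Phi(f_u)+\frac1L .
$$
Every translate of $(2\pi/L)\mathbb Z^d$ meets $K$ in $N$ points. By averaging over translates, we can choose such a set $U$, avoiding $\{u_1=0\}$, for which
$$
I_L:=\frac1N\sum_{u\in U}\log^-\sigma_L(u)\ \ge\ (2\pi)^{-d}\int_K\log^-\sigma_L(u)\,du.\tag{3}
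$$
Call a finite set $A\subset W'$ *compatible* if
$$
\sum_{u\in U}\frac{|A(f_u)-\rho\int f_u|^2}{\sigma_L(u)^2}\le N\sqrt{I_L}.\tag{4}
$$
Let $\hat\Phi_L$ be a compatible subset of $\Xi\cap W'$ with the largest number of points in $W$. Ties are broken lexicographically, and $\hat\Phi_L=\emptyset$ if no subset is compatible.

**Theorem 1.** *Assume (2). For every $\lambda>0$,*
$$
E\,|(\hat\Phi_L\,\triangle\,\Phi)\cap W|=o(L^d),\qquad L\to\infty.
$$
*Consequently $\lambda_c=\infty$.*

The proof is given in the Appendix. The number of sub-patterns is exponential in the volume, whereas a sub-pattern with a positive density of noise points is compatible with superexponentially small probability. The difficulty is that these noise points may be spread very unevenly, and the frequencies at which $s$ is small may form an arbitrary set. We handle both with the paving theorem of Marcus et al. (2015).

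Theorem 1 covers every process with singular Bartlett spectrum. It also covers every stealthy process, that is, every process with a spectral gap, including the non-crystalline examples of Björklund (2026).

### 3.2 Recovery at small noise intensity

A much weaker zero of $s$ suffices when the noise is sparse. We call $\Phi$ *sub-Gaussian hyperuniform of order $\beta$* if there are $C,u_0>0$ such that
$$
E\exp\Big\{\Phi(f)-\rho\int f\Big\}\le\exp\Big\{C\int|u|^\beta|\hat f(u)|^2\,du\Big\}\tag{5}
$$
for all real Schwartz functions $f$ with $\hat f$ supported in the ball $B(o,u_0)$. This is the exponential-moment form of the bound $s(u)=O(|u|^\beta)$.

**Theorem 2.** *Suppose that $\Phi(Q_0)$ is bounded and that $\Phi$ is sub-Gaussian hyperuniform of order $\beta>d+4$. For all sufficiently small $\lambda$, there is a classifier based on $\Xi\cap W$ whose expected number of errors in $W$ is $O(L^{d-1}+\log L)$. Consequently $\lambda_c>0$.*

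The proof is in Section S2, and the exponent has the following informal explanation. Put $\kappa=(\beta-d)/2$. Smooth statistics at scale $\ell$ fluctuate by $\ell^{-\kappa}$, so they locate a single unknown point to within $\ell^{1-\kappa}$. An error must therefore be compensated by further errors, and a compensating noise point at distance $\ell$ must fall in a set of volume $\ell^{-d(\kappa-1)}$. Chains of errors die out when $\lambda\sum_{z\ne0}|z|^{-d(\kappa-1)}$ is small. The series converges exactly when $\beta>d+4$.

## 4. Perturbed lattices: sharpness and a phase transition

We now construct perturbed lattices whose structure factor is prescribed near the origin. The device of cancelling the nonlinear effect of the displacements by a fixed-point argument comes from the deterministic constructions of Kargaev (1982) and Kolountzakis and Lev (2016). For other processes with high-order zeros of $s$, see Lotz and Klatt (2026).

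Fix a real even Schwartz function $\psi$ such that $\hat\psi$ equals one on $B(o,1)$ and is supported in $B(o,2)$. For $j\in\mathbb Z^d$, $x\in\mathbb R^d$ and a bounded field $a:\mathbb Z^d\to\mathbb R^d$, define
$$
g_j(x)=x\int_0^1\{\psi(j-tx)-\psi(j)\}\,dt,\qquad \Theta(a)_n=a_n+\sum_m g_{n-m}(a_m).
$$
We have $g_j(0)=0$ and $Dg_j(0)=0$, and all derivatives of $g_j$ decay rapidly in $j$, locally uniformly in $x$. Hence we can fix $\varepsilon\in(0,1/8]$ with
$$
\sum_j\sum_{i,i'=1}^d\ \sup_{|x|_\infty\le2\varepsilon}|\partial_{i'}g_{j,i}(x)|\le\frac12.\tag{6}
$$
Then $\Theta$ is injective on $\{\|a\|_\infty\le2\varepsilon\}$. By the contraction principle, every field of supremum norm at most $\varepsilon/2$ equals $\Theta(a)$ for a unique $a$ with $\|a\|_\infty\le\varepsilon$.

Let $h:\mathbb Z^d\to\mathbb R$ be even, with $\|h\|_1\le\varepsilon/4$ and with Fourier series $\hat h>0$ on $[-\pi,\pi]^d\setminus\{o\}$. Let $\xi_n\in\mathbb R^d$, $n\in\mathbb Z^d$, have independent coordinates with density $p(t)=\frac{15}{16}(1-t^2)^2$ on $[-1,1]$. With $\omega$ independent and uniform on $Q_0$, set
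$$
a=\Theta^{-1}(h*\xi),\qquad \Phi_h=\sum_{n\in\mathbb Z^d}\delta_{n+a_n+\omega}.
$$
This process is stationary with unit intensity, and its points are at least $3/4$ apart.

**Theorem 3.** *On $B(o,1)$, the structure factor of $\Phi_h$ is $s(u)=|u|^2\hat h(u)^2/7$. Moreover:*

*(i) $\lambda_c=\infty$ if and only if $\int_{B(o,1)}\log^-s=\infty$.*

*(ii) If $s(u)\le C|u|^\beta$ on $B(o,1)$, then $\Phi_h$ is sub-Gaussian hyperuniform of order $\beta$. In particular, $\lambda_c>0$ if $\beta>d+4$.*

*(iii) If $s(u)\ge c|u|^\beta$ on $B(o,1)$ for some $\beta<d+4$, then $\lambda_c=0$.*

The proof is in Section S3. For concrete examples, let $D(u)=1-d^{-1}\sum_i\cos u_i$, and take $\hat h$ to be a small multiple of $D^{(\beta-2)/4}$ or of $\exp(-D^{-\alpha/2})$. In the first case $h$ is summable by the binomial series, and in the second because $\hat h$ is smooth. Table 1 lists the resulting regimes.

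| Behaviour at the origin | Range | Critical intensity |
|---|---|---|
| $s(u)\asymp\lvert u\rvert^\beta$ | $2\le\beta<d+4$ | $\lambda_c=0$ |
| $s(u)\asymp\lvert u\rvert^\beta$ | $\beta>d+4$ | $0<\lambda_c<\infty$ |
| $-\log s(u)\asymp\lvert u\rvert^{-\alpha}$ | $0<\alpha<d$ | $0<\lambda_c<\infty$ |
| $-\log s(u)\asymp\lvert u\rvert^{-\alpha}$ | $\alpha\ge d$ | $\lambda_c=\infty$ |

*Table 1. The critical noise intensity of $\Phi_h$.*

The processes in the third row are maximally rigid (Lachièze-Rey, 2025, Corollary 2). Any bounded part of such a pattern can be reconstructed from the rest, yet the pattern cannot be extracted from sufficiently dense noise.

## 5. Discussion

The error bounds in Theorems 1 and 2 use the noise only through upper bounds on its factorial moment measures. They therefore hold for any independent stationary noise whose $k$-th factorial moment density is at most $\lambda^k$ for all $k$. This includes Hermitian determinantal noise.

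Several questions remain open. We do not settle the endpoint $\beta=d+4$, and we do not compute $\lambda_c$ in the intermediate regime. The impossibility statements of Theorem 3 concern the family $\Phi_h$ only. They suggest, but do not prove, that $\lambda_c=0$ for the zeros of the planar Gaussian analytic function, where $d=2$ and $\beta=4$. Finally, both classifiers search over all sub-patterns, and it would be useful to have polynomial-time versions.

## Appendix

### Proof of Theorem 1

We use the following result. The idea of selecting well-conditioned subfamilies of exponentials in this way goes back to Bourgain and Tzafriri (1987).

**Paving theorem** (Marcus et al., 2015). *For every $\epsilon>0$ there is an integer $r$ with the following property. The index set of any Hermitian matrix $T$ with zero diagonal can be partitioned into $r$ classes so that each corresponding principal submatrix has norm at most $\epsilon\|T\|$.*

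**Lemma 1.** *For each $\delta\in(0,1)$ there are $C$ and $r$, depending only on $\delta$, $d$ and $K$, such that the following holds. Let $A_0\subset W'$ be a fixed finite set, and let $X$ consist of any fixed number of independent uniform points in $W'$. Then*
$$
\operatorname{pr}(X\text{ meets at least }\delta N\text{ cells of }W,\ A_0\cup X\text{ is compatible})\le\exp\{N(C+\pi\sqrt{I_L}-I_L/r)\}.
$$

*Proof.* We may assume $I_L>0$. Put $M=\sup_K|u|_\infty$, $B=e^{dM}$ and $c_\delta=\sqrt\delta/2$. Choose $\tau$, the reciprocal of an even integer, with $B(e^{dM\tau}-1)\le c_\delta/2$.

Condition on the cube of the grid $\tau\mathbb Z^d$ that contains each point of $X$. If $X$ meets $m\ge\delta N$ cells of $W$, select the point of lowest index in each of these cells. Condition further on the unselected points, and on all but the first coordinate of the selected ones. The selected points are then $x_j+y_je_1$, $j=1,\dots,m$, with $x_j$ fixed and $y$ uniform on $[0,\tau)^m$.

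Consider the $N\times m$ matrix $F(x)=(N^{-1/2}e^{iu\cdot x_j})_{u\in U,\,j\le m}$. Expanding the exponential over multi-indices gives
$$
F(x+t)-F(x)=\sum_{\gamma\ne0}\frac{i^{|\gamma|}}{\gamma!}\operatorname{diag}(u^\gamma)\,F(x)\operatorname{diag}(t_j^\gamma),
$$
so that
$$
\|F(x+t)-F(x)\|\le\big(e^{dM\max_j|t_j|_\infty}-1\big)\|F(x)\|.\tag{7}
$$
At distinct points of $\Lambda$ the columns of $F$ are orthonormal. Since the $x_j$ lie in distinct cells, (7) gives $\|F(x)\|\le B$.

Let $A=A_0\cup X$. The taper equals one on $W$, so the Jacobian of $y\mapsto(A(f_u)-\rho\int f_u)_{u\in U}$ is $iF(x+ye_1)$. Each row has squared norm $m/N\ge\delta$. Let $G_u(y)$ be the real or the imaginary part of $A(f_u)-\rho\int f_u$, chosen so that $|\nabla G_u(0)|^2\ge\delta/2$. Taking real or imaginary parts of rows does not increase the operator norm on real vectors. Hence
$$
\|DG(0)\|\le B,\qquad\|DG(y)-DG(0)\|\le c_\delta/2\quad\text{on }[0,\tau)^m.\tag{8}
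$$

The Gram matrix $DG(0)DG(0)^{\mathsf T}$ has diagonal entries at least $\delta/2$, and its off-diagonal part has norm at most $B^2$. Apply the paving theorem with $\epsilon=\delta/(4B^2)$. This splits $U$ into $r$ classes, on each of which the Gram matrix has smallest eigenvalue at least $\delta/4=c_\delta^2$. One class carries at least a fraction $1/r$ of the sum in (3). Discarding from it the frequencies with $\sigma_L(u)\ge1$ leaves a set $J$ with
$$
\prod_{u\in J}\sigma_L(u)\le e^{-NI_L/r}.
$$

Let $G_J=(G_u)_{u\in J}$, and let $V\subset\mathbb R^m$ be the row space of $DG_J(0)$, which has dimension $|J|$. By (8) and convexity of the cube,
$$
|G_J(y)-G_J(y')|\ge\tfrac12c_\delta|y-y'|\qquad\text{whenever }y-y'\in V.\tag{9}
$$
In any dimension, a ball of radius $R$ has volume at most $e^{\pi R^2}$, because $\int e^{-\pi|x|^2}dx=1$. Thus (4) confines $G_J(y)$ to an ellipsoid of volume at most $\exp(\pi N\sqrt{I_L}-NI_L/r)$. By (9), on each translate of $V$ the compatible values of $y$ have volume at most $(2/c_\delta)^N$ times this quantity. The projection of the cube on $V^\perp$ lies in a ball of radius $\sqrt N$, so it has volume at most $e^{\pi N}$. Integrating over this projection and dividing by $\tau^m\ge\tau^N$ proves the lemma. $\square$

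We now prove the theorem. By Lebesgue's differentiation theorem for the translation-bounded measure $S$,
$$
\operatorname{var}\Phi(f_u)=\frac{1}{(2\pi)^du_1^2}\int L^d|\hat\chi(L(w-u))|^2\,S(dw)\ \longrightarrow\ \frac{\|\chi\|_2^2\,s(u)}{u_1^2}
$$
for almost every $u$. Since $\log|u_1|$ is integrable on $K$, Fatou's lemma, (2) and (3) give $I_L\to\infty$.

For $A=\Phi\cap W'$, the left side of (4) has mean at most $N$. By Markov's inequality, with probability tending to one, $\Phi\cap W'$ is compatible and $\Phi(W')\le N\sqrt{I_L}$. Condition on such a $\Phi$, fix $\delta\in(0,1)$, and count the compatible sets $A\subset\Xi\cap W'$ for which $A\cap\Pi$ meets at least $\delta N$ cells of $W$. By the Mecke formula and Lemma 1, their expected number is at most
$$
2^{N\sqrt{I_L}}\ \sum_{k\ge0}\frac{(\lambda4^dN)^k}{k!}\ \exp\{N(C+\pi\sqrt{I_L}-I_L/r)\},
$$
which tends to zero.

Hence, with probability tending to one, $\Phi\cap W'$ is compatible and $\hat\Phi_L\cap\Pi$ meets fewer than $\delta N$ cells of $W$. On this event, maximality implies that, within $W$, the estimator omits no more signal points than it includes noise points. By the Cauchy–Schwarz inequality,
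$$
|(\hat\Phi_L\triangle\Phi)\cap W|\le2\,|\hat\Phi_L\cap\Pi\cap W|\le2\Big\{\delta N\sum_{z\in\Lambda}\Pi(Q_z)^2\Big\}^{1/2}.
$$
The right side has mean at most $2N\{\delta(\lambda+\lambda^2)\}^{1/2}$. The complementary event contributes $o(N)$, because the number of errors is at most $\Xi(W)$ and $E\,\Xi(W)^2=O(N^2)$. Since $\delta$ is arbitrary, the expected number of errors is $o(N)$. Proposition 1 then gives $\mathcal R(\lambda)=0$. $\square$

---

# Supplementary Material

## S1. Proofs of the results of Section 2

*Proof of Proposition 1.* Suppose that a classifier labels $x\in\Xi$ as signal with probability $\phi_x(\Xi-x)$, where $\Xi-x$ is the pattern seen from $x$. By the refined Campbell theorem, applied separately to $\Phi$ and to $\Pi$, its expected number of errors in $B$ is
$$
\int_B\Big\{\rho\int(1-\phi_x)\,dP_1+\lambda\int\phi_x\,dP_2\Big\}\,dx .
$$
The integrand is at least $\mathcal R(\lambda)$. Equality holds when $\phi_x$ is the indicator of the positive set in a Hahn decomposition of $\rho P_1-\lambda P_2$. This proves the first assertion. The optimal rule is deterministic and does not depend on $B$, which proves the last assertion. For monotonicity, a classifier at intensity $\lambda<\lambda'$ can add independent noise of intensity $\lambda'-\lambda$ and then apply the optimal rule for $\lambda'$. $\square$

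*Proof of Proposition 2.* Condition on $\Phi\setminus B$ and $\Pi\setminus B$. Since $E\,\Phi(B)>0$, with positive probability some conditional Janossy density $j_k$, $k\ge1$, is not almost everywhere zero. Consider the outcomes in which the signal and noise in $B$ are $k$-point sets $\underline x$ and $\underline y$ with $j_k(\underline x)j_k(\underline y)>0$. This set of outcomes is invariant under the exchange of $\underline x$ and $\underline y$. It has positive probability, and the conditional law on it is equivalent to Lebesgue measure. The exchange fixes $\Xi$ and changes every label in $B$. Hence every classifier errs with positive probability. $\square$

## S2. Proof of Theorem 2

The proof is a first-moment count of competing patterns, as is usual in planted models (see, for example, Ding et al., 2023). Here the count is organized by the distances between errors.

### S2.1 Auxiliary results

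Let $\Phi(Q_0)\le M$ almost surely, and put $\kappa=(\beta-d)/2>2$. Let $\partial\Lambda=\{0,\dots,L+1\}^d\setminus\Lambda$ and $b=|\partial\Lambda|=O(L^{d-1})$. To a sequence $z_1,\dots,z_n$ of distinct sites of $\Lambda$, with $n\ge1$, attach the radii
$$
\ell(z_j)=\operatorname{dist}_\infty\big(z_j,\ \partial\Lambda\cup\{z_1,\dots,z_{j-1}\}\big).
$$
A *skeleton* is a pair $(V,\ell)$ obtained in this way, with $V=\{z_1,\dots,z_n\}$ and the order forgotten.

**Lemma S1.** *For $w\ge0$, put $\|w\|=\sum_{y\in\mathbb Z^d\setminus\{0\}}w(|y|_\infty)$. Then*
$$
\sum_{(V,\ell):\,|V|=n}\ \prod_{z\in V}w(\ell(z))\le2^b(4\|w\|)^n .
$$

*Proof.* Choose an order that produces the skeleton, and join each $z_j$ to a nearest element of $\partial\Lambda\cup\{z_1,\dots,z_{j-1}\}$. This gives a forest rooted at $\partial\Lambda$. In breadth-first order, the forest is determined by the offspring counts of its $n+b$ vertices and by its $n$ edge vectors. The counts sum to $n$, so there are at most $2^{2n+b}$ choices for them. The supremum norms of the edge vectors are the radii, so summing over these vectors gives at most $\|w\|^n$. $\square$

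Fix a smooth function $\varphi_0$ with values in $[0,1]$, equal to one on $[-1/4,1/4]^d$ and supported in $(-1/2,1/2)^d$. Put $\varphi_i(x)=x_i\varphi_0(x)$ for $1\le i\le d$. For a skeleton, a site $z\in V$ and a signed measure $\nu$, define
$$
Z_z(\nu)=\ell(z)^\kappa\sum_{i=0}^d\Big|\int\varphi_i\Big(\frac{x-z}{\ell(z)}\Big)\,\nu(dx)\Big| .
$$
The test functions at $z$ vanish outside $W$ and on the cells of all sites that precede $z$. We write $\Phi-\rho$ for $\Phi$ minus $\rho$ times Lebesgue measure.

**Lemma S2.** *There is a constant $C_1$ such that $E\exp\sum_{z\in V}Z_z(\Phi-\rho)\le C_1^{|V|}$ for every skeleton.*

*Proof.* Let $n=|V|$. There are $2^{(d+1)n}$ choices of signs in
$$
f=\sum_{z\in V}\sum_{i=0}^d\pm\,\ell(z)^\kappa\varphi_i\big((\cdot-z)/\ell(z)\big),
$$
so it suffices to prove $E\exp\{(\Phi-\rho)(f)\}\le e^{Cn}$ for each choice.

Take a real even Schwartz function $\zeta$ such that $0\le\hat\zeta\le1$, $\hat\zeta=1$ near the origin, and $\hat\zeta$ is supported in $B(o,u_0)$. The functions $\ell^{\kappa+d}\hat\varphi_i(\ell u)\{1-\hat\zeta(u)\}$, $\ell\ge1$, are bounded in Schwartz space. Hence
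$$
|f-f*\zeta|(x)\le C\sum_{z\in V}(1+|x-z|)^{-d-1}.
$$
Since the cell counts are bounded, $|(\Phi-\rho)(f-f*\zeta)|\le Cn$ almost surely. By (5) applied to $f*\zeta$, it remains to show that $\int|u|^\beta|\hat f|^2\le Cn$.

Let $f_j$ be the part of $f$ coming from the $n_j$ sites with $2^j\le\ell(z)<2^{j+1}$. These sites are $2^j$-separated, so the supports of their test functions have bounded overlap. Fix an integer $k>\beta/2$ and put $\mu_j(u)=2^{-j\beta}(1+|2^ju|^{2k})$. Since $2\kappa+d=\beta$, Plancherel's theorem gives $\int\mu_j|\hat f_j|^2\le Cn_j$. Also $\sum_j\mu_j(u)^{-1}\le C|u|^{-\beta}$. By the Cauchy–Schwarz inequality, $|u|^\beta|\hat f|^2\le C\sum_j\mu_j|\hat f_j|^2$, and the claim follows by integration. $\square$

### S2.2 The classifier and its errors

Call a finite set $A\subset W$ *admissible* if, for every skeleton,
$$
\sum_{z\in V}Z_z(A-\rho)\le B(V,\ell):=b+\log L+\sum_{z\in V}\{c_0+(d+1)\log\ell(z)\}.
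$$
By Markov's inequality and Lemmas S1 and S2,
$$
\operatorname{pr}(\Phi\cap W\text{ is not admissible})\le\frac{(2/e)^b}{L}\sum_{n\ge1}\big(4C_1e^{-c_0}\|\ell^{-d-1}\|\big)^n .
$$
Fix $c_0$ so that this is at most $1/L$. The classifier selects an admissible subset of $\Xi\cap W$ of maximal cardinality, or the empty set if there is none. The event that $\Phi\cap W$ is not admissible is independent of $\Pi$, so it contributes at most $(M+\lambda)L^{d-1}$ to the expected number of errors.

From now on, condition on $\Phi$, with $\Phi\cap W$ admissible. A *competitor* is an admissible set $A\subset\Xi\cap W$, different from $\Phi\cap W$, with $|A|\ge\Phi(W)$. If it contains $k=k(A)$ noise points, it omits at most $k$ signal points, so it makes at most $2k$ errors.

Let $V_1$ be the set of sites whose cells contain a noise point of $A$. Let $V_2$ be the set of other sites of $\Lambda$ whose cells contain an omitted signal point. Listing $V_1$ and then $V_2$, each lexicographically, gives a skeleton $(V,\ell)$. With $\nu=A-\Phi|_W$, we have
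$$
|V|\le2k,\qquad\sum_{z\in V}Z_z(\nu)\le2B(V,\ell).\tag{S1}
$$

Fix $V_1$, $V_2$, the omitted signal points, and the numbers $k_z\ge1$ of noise points of $A$ in the cells of $V_1$. We claim that, for $t\in(0,1]$,
$$
\int\exp\Big\{-t\sum_{z\in V}Z_z(\nu)\Big\}\le\prod_{z\in V_1}\Big(\frac{2}{t\,\ell(z)^{\kappa-1}}\Big)^d\prod_{z\in V_2}e^{-t(\ell(z)^\kappa-1)},\tag{S2}
$$
where the integral is over the positions of these noise points in their cells.

Sites with $\ell(z)=1$ contribute a factor of at least one to the right side, so we bound their integrands by one. If $\ell(z)\ge2$, then $\varphi_0((\cdot-z)/\ell(z))=1$ on $Q_z$. For such a site in $V_2$, this function vanishes at every noise point of $A$ and equals one at an omitted point, so $Z_z(\nu)\ge\ell(z)^\kappa$. For such a site in $V_1$, let $y$ be one of its noise points. Then
$$
Z_z(\nu)\ge\ell(z)^{\kappa-1}\sum_{i=1}^d|y_i-y_i^*|,
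$$
where $y^*$ does not depend on $y$, and integration in $y$ gives the stated factor. The test functions of later sites vanish on $Q_z$. We can therefore integrate the cells of $V_1$ one at a time, in their order, which proves (S2).

Since $\kappa>2$, we can fix $t\in(0,1]$ with $d(\kappa-1)-2t(d+1)>d$. Then
$$
w(\ell)=e^{2tc_0}\ell^{2t(d+1)}\big\{(2/t)^d\ell^{-d(\kappa-1)}+e^{-t(\ell^\kappa-1)}\big\}
$$
satisfies $\|w\|<\infty$. Put $\Gamma=\max(1,2^{M+3}\|w\|)$ and assume $\lambda\le(\log2)/(e\Gamma^2)$. By (S1), every competitor satisfies
$$
e^{k}\le(e\Gamma^2)^k\,\Gamma^{-|V|}\exp\Big\{2tB(V,\ell)-t\sum_{z\in V}Z_z(\nu)\Big\}.
$$

Sum this inequality over competitors and take expectations over $\Pi$. The Mecke formula produces the integral in (S2), multiplied by $\prod_{z\in V_1}\lambda^{k_z}/k_z!$. For each $z\in V_1$ we have $\sum_{k_z\ge1}(e\Gamma^2\lambda)^{k_z}/k_z!\le1$. There are at most $2^{M|V|}$ choices of omitted points, and the two terms of $w$ account for the splitting of $V$ into $V_1$ and $V_2$. Lemma S1 now gives
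$$
E\Big[\sum_{\text{competitors }A}e^{k(A)}\,\Big|\,\Phi\Big]\le e^{2t(b+\log L)}\,2^b\sum_{n\ge1}\Big(\frac{2^{M+2}\|w\|}{\Gamma}\Big)^n\le(2e^2)^bL^2 .
$$
The selected set is either $\Phi\cap W$ or a competitor. By Jensen's inequality, its expected number of errors is at most $2\log\{1+(2e^2)^bL^2\}=O(L^{d-1}+\log L)$. This is $o(N)$, so $\mathcal R(\lambda)=0$ by Proposition 1. $\square$

## S3. Proof of Theorem 3

### S3.1 The structure factor and part (ii)

Let $f$ be a real Schwartz function with $\hat f$ supported in $B(o,1)$. Poisson summation gives
$$
\nabla f(x)=\sum_n\nabla f(n)\,\psi(n-x),\qquad\sum_nf(n)=\int f,\qquad\sum_n\psi(n-x)=1 .
$$
By the first identity,
$$
f(m+x)-f(m)=x\cdot\nabla f(m)+\sum_n\nabla f(n)\cdot g_{n-m}(x).
$$
Apply this to $f(\cdot+\omega)$ with $x=a_m$, and sum over $m$. Since $\Theta(a)=h*\xi$, we obtain
$$
\Phi_h(f)-\int f=\sum_n\nabla f(n+\omega)\cdot(h*\xi)_n .
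$$
Given $\omega$, the right side is a linear form in the coordinates of $\xi$. By Parseval's identity, its squared coefficients sum to $(2\pi)^{-d}\int|u|^2\hat h^2|\hat f|^2$. The density $p$ is centred with variance $1/7$, which gives the formula for $s$. Hoeffding's lemma gives (5) whenever $s(u)\le C|u|^\beta$ on $B(o,1)$, and part (ii) follows from Theorem 2.

The third identity shows that
$$
\sum_jg_j(x)=0\qquad\text{for all }x.\tag{S3}
$$

### S3.2 Periodic approximation

Let $L$ be odd and $\eta\in(0,\varepsilon/4]$. Identify $\mathbb T=(\mathbb Z/L\mathbb Z)^d$ with the centred box of side $L$. Extend the values of $\xi$ in this box periodically, and replace $h$ by $h+\eta\delta_0$. The resulting field $a$ is periodic and defines a signal on $\mathbb R^d/L\mathbb Z^d$. Corrupt it by a Poisson process of intensity $\lambda$ on this torus.

Let $\mathcal R_{\eta,L}$ be the smallest expected number of errors per unit volume when the classifier is also told $\omega$. To compute it we may take $\omega=0$. By symmetry, it then equals the smallest expected number of errors in $Q_0$. We claim that
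$$
\mathcal R(\lambda)\ge\limsup_{\eta\to0,\ L\to\infty}\mathcal R_{\eta,L}.\tag{S4}
$$

The map $\Theta^{-1}$ is continuous for coordinatewise convergence, being a uniform limit of fixed-point iterates. Hence the periodic fields converge coordinatewise to the original one. The signal therefore converges vaguely, and so does its Palm version $\sum_n\delta_{n+a_n-a_0}$. The periodically extended noise and its Palm version converge in law to $\Pi$ and $\Pi+\delta_o$.

Let $\phi$ be a vaguely continuous function with values in $[0,1]$, and use it as a randomized classifier on the periodic pattern. Its error rate is at least $\mathcal R_{\eta,L}$ and converges to the expression in braces in (1). Continuous functions are dense in $L^1(P_1+P_2)$, so they give the same infimum in (1). This proves (S4).

Let $H$ denote convolution by $h+\eta\delta_0$ on $(\mathbb R^d)^{\mathbb T}$. Its eigenvalues are $\hat h(u)+\eta$, for $u\in(2\pi/L)\mathbb Z^d\cap[-\pi,\pi]^d$, each repeated $d$ times. By (6), $\|D\Theta-I\|\le1/2$ in $\ell^2$ operator norm on $O=\{\|a\|_\infty<2\varepsilon\}$. Thus $\Theta$ is a diffeomorphism from $O$ onto its image, and $a$ has the density
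$$
q(a)=\frac{\det D\Theta(a)}{\det H}\prod_jp\big((H^{-1}\Theta(a))_j\big),\qquad a\in O,\tag{S5}
$$
where $j$ runs over $\mathbb T\times\{1,\dots,d\}$. We set $q=0$ outside $O$.

### S3.3 Proof of part (i)

Sufficiency is Theorem 1. Conversely, suppose that $\log s$ is integrable on $B(o,1)$. Then $\log\hat h$ is integrable on $[-\pi,\pi]^d$. For fixed $\eta$,
$$
\frac1N\log\det H\ \longrightarrow\ \frac{d}{(2\pi)^d}\int\log(\hat h+\eta)\ \ge\ \frac{d}{(2\pi)^d}\int\log\hat h .
$$
Since $p\le1$ and $\det D\Theta\le(3/2)^{dN}$, there is $C_2\ge1$, independent of $\eta$, such that $q\le C_2^N$ for all large $L$.

Fix an optimal deterministic classifier. For a configuration $X$, let $\mathcal L(X)$ be the family of subsets of $X$ that differ from the classifier's output in at most $N/2$ points. Write $x(a)=\{n+a_n:n\in\mathbb T\}$. By the multivariate Mecke formula, the probability of making at most $N/2$ errors is
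$$
\int_Oq(a)\operatorname{pr}\{x(a)\in\mathcal L(x(a)\cup\Pi)\}\,da\le(C_2/\lambda)^N\,E|\mathcal L(\Pi)| .
$$
For $\lambda\ge1$,
$$
|\mathcal L(\Pi)|\le\sum_{k\le N/2}\binom{|\Pi|}{k}\le\lambda^{N/2}(1+1/\lambda)^{|\Pi|},
$$
and the right side has mean $\lambda^{N/2}e^N$. The probability is therefore at most $(eC_2/\sqrt\lambda)^N$. If $\lambda>(eC_2)^2$, then $\liminf_L\mathcal R_{\eta,L}\ge1/2$ for every $\eta$, and (S4) gives $\mathcal R(\lambda)\ge1/2$. Hence $\lambda_c<\infty$. $\square$

### S3.4 Proof of part (iii)

We exchange signal points with nearby noise points in such a way that the displacements nearly cancel. In this section, constants depend on neither $\eta$ nor $L$.

Increasing $\beta$ if necessary, assume $2<\beta<d+4$. Then $\hat h(u)^2\ge c|u|^{\beta-2}$ on $[-\pi,\pi]^d$. Fix $\theta\in(0,1)$ with $2\theta+2-\beta>-d$. For a field $v$ on $\mathbb T$, put
$$
\|v\|_*=\frac1\eta\Big|\sum_nv_n\Big|+\sum_n(1+|n|)^\theta|v_n| .
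$$
If $\sum_nv_n=0$, then $|\hat v(u)|\le2|u|^\theta\sum_n|n|^\theta|v_n|$. The Riemann sums $N^{-1}\sum_{u\ne0}|u|^{2\theta+2-\beta}$ are bounded. For general $v$, subtract $(\sum_nv_n)\delta_0$ and use $\|H^{-1}\|\le1/\eta$. Parseval's identity then gives
$$
\|H^{-1}v\|_2\le C\|v\|_* .\tag{S6}
$$

The next lemma is a nonlinear variant of Shepp's (1965) theorem on square-summable shifts of product measures.

**Lemma S3.** *There is $\varepsilon_0\in(0,\varepsilon)$, independent of $\eta$ and $L$, such that $\|v\|_*\le\varepsilon_0$ implies*
$$
\int\min\{q(a),q(a+v)\}\,da\ge\tfrac12 .
$$

*Proof.* The integral equals $E\min\{1,q(a+v)/q(a)\}$. It suffices to show that $\log\{q(a+v)/q(a)\}\to0$ in probability as $\|v\|_*\to0$, uniformly in $\eta$ and $L$. When $\|v\|_*<\varepsilon$ we have $a+v\in O$, so (S5) applies.

The entries of $(D\Theta)^{-1}$ are bounded by $2$. The entries of $\frac{d}{dt}D\Theta(a+tv)$ have absolute sum at most $C\sum_m|v_m|$. By Jacobi's formula, $\log\det D\Theta$ changes by at most $C\|v\|_*$.

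The argument $\xi=H^{-1}\Theta(a)$ of the product in (S5) changes by
$$
\Delta=H^{-1}v+\sum_m\{G_m(a_m+v_m)-G_m(a_m)\},
$$
where $G_m(x)$ is $H^{-1}$ applied to the periodization of $(g_{n-m}(x))_n$. By (S3), (S6) and translation invariance, $\|\partial^\gamma G_m(x)\|_2\le C$ for $|\gamma|\le d+1$ and $|x|_\infty\le2\varepsilon$.

To remove the dependence of $\Delta$ on $a$, we use the Sobolev inequality
$$
\operatorname{Lip}(F)\le C\sum_{|\gamma|\le d+1}\int|\partial^\gamma F|\qquad\text{on }[-2\varepsilon,2\varepsilon]^d.\tag{S7}
$$
Apply (S7) to each coordinate of each $G_m$ and use Minkowski's inequality. This gives a deterministic vector $\bar\Delta$ with $|\Delta_j|\le\bar\Delta_j$ and $\|\bar\Delta\|_2\le C\|v\|_*$.

The scores $Y_j=(\log p)'(\xi_j)$ are independent and centred, with finite variance. Hence $E|\langle Y,x\rangle|\le C\|x\|_2$ for deterministic $x$. Applying (S7) to $\langle Y,G_m(\cdot)\rangle$ gives $E|\langle Y,\Delta\rangle|\le C\|v\|_*$.

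Finally, put $R=\sum_j\bar\Delta_j^2/(1-|\xi_j|)^2$. Since $p$ vanishes to second order at $\pm1$, we have $ER\le C\|v\|_*^2$. On $\{R\le1/4\}$ we have $|\Delta_j|\le(1-|\xi_j|)/2$ for all $j$, so Taylor's formula yields
$$
\Big|\sum_j\log\frac{p(\xi_j+\Delta_j)}{p(\xi_j)}-\langle Y,\Delta\rangle\Big|\le CR .
$$
Markov's inequality completes the proof. $\square$

*Close pairs.* Fix $\lambda>0$. Choose $\vartheta$ with $(d+\theta)/(d+1)<\vartheta<1$, and put $r_n=r(1+|n|)^{-\vartheta}$, where $r\in(0,\varepsilon)$ is fixed below. Call $n\in\mathbb T$ *active* if $Q_n$ contains exactly one noise point $y_n$ and $|y_n-n-a_n|_\infty\le r_n$. Put $v_n=y_n-n-a_n$ at active sites and $v_n=0$ elsewhere.

The cube $n+a_n+[-r_n,r_n]^d$ lies in $Q_n$. Hence the $v_n$ are independent of each other and of $a$. Site $n$ is active with probability $\lambda e^{-\lambda}(2r_n)^d$, and in that case $v_n$ is uniform on $[-r_n,r_n]^d$.

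*Exchanges.* For a set $J$ of active sites, let $T_J$ exchange the signal point and the noise point in each cell of $J$. This involution fixes $\Xi$ and sends $a$ to $a+v1_J$. It sends $v$ to the field $v^J$ obtained by reversing signs on $J$. It also preserves the measure $\mu$, defined as the product of Lebesgue measure for $a\in Q_0^{\mathbb T}$ and the law of $\Pi$. The true joint law is $q\,d\mu$.

Partition $\mathbb R^d$ into cubes of side $\eta\varepsilon_0/\sqrt d$. Let $\pi(v,\cdot)$ be the uniform distribution on the sets $J$ of active sites for which $\sum_nv^J_n$ and $\sum_nv_n$ lie in the same cube. Then $\pi(v,J)=\pi(v^J,J)$, and every such $J$ satisfies $|\sum_{n\in J}v_n|\le\eta\varepsilon_0/2$. Therefore $\|v1_J\|_*\le\varepsilon_0$ on the event
$$
\mathcal A=\Big\{\sum_n(1+|n|)^\theta|v_n|\le\varepsilon_0/2\Big\}.
$$

Let $\mathcal E$ be the event that an optimal deterministic classifier errs in $Q_0$. If $0\in J$, then $1_{\mathcal E}+1_{\mathcal E}\circ T_J\ge1$. Now $\operatorname{pr}(\mathcal E)\ge\sum_{J\ni0}\int1_{\mathcal E}\,\pi(v,J)\,q\,d\mu$. Add to this inequality its image under the changes of variables $T_J$. This gives
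$$
2\mathcal R_{\eta,L}\ge2\operatorname{pr}(\mathcal E)\ge\sum_{J\ni0}\int\pi(v,J)\min(q,q\circ T_J)\,d\mu\ge\frac12\,E\Big[1_{\mathcal A}\sum_{J\ni0}\pi(v,J)\Big].\tag{S8}
$$
The last step uses Lemma S3 and the independence of $v$ and $a$.

*The origin is exchanged with probability bounded below.* Realize independent variables $v_n$ for all $n\in\mathbb Z^d$, and let the torus use those in the centred box. By symmetry we may write $v_n=\varsigma_nw_n$, where $w$ has the law of $v$ and the $\varsigma_n$ are fair signs, independent of each other and of $w$. The event $\mathcal A$ depends only on $w$. For a cube $P$ of the partition, put
$$
\alpha_\pm(P)=\operatorname{pr}\Big(\sum_{n\in\mathbb T\setminus\{0\}}v_n\pm w_0\in P\ \Big|\ w\Big).
$$
Draw $J$ from $\pi(v,\cdot)$. Given $w$ and the cube containing $\sum_nv_n$, the fields $v$ and $v^J$ are independent and identically distributed. So, if $w_0\ne0$,
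$$
\operatorname{pr}(0\in J\mid w)=\sum_P\frac{\alpha_+(P)\,\alpha_-(P)}{\alpha_+(P)+\alpha_-(P)}\ge\frac12\sum_P\min\{\alpha_+(P),\alpha_-(P)\},\tag{S9}
$$
with the convention $0/0=0$.

Since $\vartheta(d+1)-\theta>d$, we have $E\sum_{n\in\mathbb Z^d}(1+|n|)^\theta|w_n|\le Cr^{d+1}$. Fix $r$ so small that
$$
\mathcal A'=\Big\{\sum_{n\in\mathbb Z^d\setminus\{0\}}(1+|n|)^\theta|w_n|\le\varepsilon_0/4\Big\}
$$
has positive probability.

The series $X=\sum_{n\in\mathbb Z^d\setminus\{0\}}v_n$ converges absolutely almost surely. We show that it has a conditional density given $w$, by the standard $L^2$ argument for random series (Kahane, 1985). Its conditional characteristic function is $\prod_{n\ne0}\cos(t\cdot w_n)$. If $r_n|t|_\infty\ge1$, then $E\{\sin^2(t\cdot w_n)\mid w_n\ne0\}\ge1/4$. Hence, for large $|t|$,
$$
E\prod_{n\ne0}\cos^2(t\cdot w_n)\le\exp\Big\{-c\sum_{n\ne0:\ r_n|t|_\infty\ge1}r_n^d\Big\}\le\exp\big\{-c|t|^{d(1-\vartheta)/\vartheta}\big\}.
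$$
This is integrable in $t$. The conditional characteristic function is therefore almost surely square integrable, and $X$ has a conditional density $f_w$, which does not depend on $w_0$.

Let $L\to\infty$ with $\eta$ fixed. The boundaries of the cubes are null sets, so $\alpha_\pm(P)\to\int_Pf_w(x\mp w_0)\,dx$. By (S8), (S9) and Fatou's lemma,
$$
\liminf_{L\to\infty}\mathcal R_{\eta,L}\ge\frac18\,E\Big[1_{\mathcal A'}\,1_{\{0<|w_0|\le\varepsilon_0/4\}}\int\min\{f_w(x-w_0),f_w(x+w_0)\}\,dx\Big].
$$
The right side does not depend on $\eta$. Translation is continuous in $L^1$, so the inner integral tends to one as $w_0\to0$. The variable $w_0$ is independent of $(\mathcal A',f_w)$ and charges every punctured neighbourhood of the origin. Hence the right side is positive, and (S4) gives $\mathcal R(\lambda)>0$. Since $\lambda>0$ was arbitrary, $\lambda_c=0$. $\square$
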